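# Sharp Exponents for Reconstructing Gaussian Bandlimited Fields with Noise and Widely Uncertain Sensor Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real, one-dimensional Gaussian field with $N$ harmonics of equal power, sampled by $r$ randomly deployed sensors. The sensor positions are affected by Gaussian jitter spanning $L\asymp N^a$ Nyquist intervals, with $0<a\le1$. The measures are affected by Gaussian noise of standard deviation $\sigma\asymp N^{-b}$, with $b\ge0$. The best linear filter needs $\log r$ of order $L^2$. We determine the corresponding exponent for the best estimator of any kind. For $b<a$, let $\theta=\min\{2a/3,\,a-b\}$. For every fixed $\epsilon>0$, the minimum mean square error tends to zero if $\log r\ge N^{\theta+\epsilon}$, and to the full field power if $\log r\le N^{\theta-\epsilon}$. For $b>a$, polynomially many sensors suffice. At fixed jitter and noise the required number of sensors is thus $\exp(N^{2/3+o(1)})$, against $\exp(\Theta(N^2))$ for linear filters.

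## I. Introduction

A sensor network reports samples of a physical field to a sink, which often knows only roughly where each sample was taken. Nordio, Chiasserini and Viterbo [1] described this situation by their Model B: each sensor is displaced from its nominal position by Gaussian jitter and returns a noisy measure. They computed the error of several linear filters. They also noticed that the useful terms in their formulas vanish if the jitter stays fixed while the bandwidth grows, and so they scaled the jitter down with the sensor spacing. Two questions remain:

> *(i) When the position uncertainty covers many wavelengths, is the field lost, or is it only out of reach of linear filters?*
>
> *(ii) What is the best possible trade-off among bandwidth, jitter, noise and number of sensors in this regime?*

We answer both for real one-dimensional Gaussian fields with a flat spectrum, under Gaussian jitter and noise that scale as powers of $N$. When $L\sigma$ grows as a power of $N$, the normalized error drops from one to zero at

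$$\log r=\min\{L^{2/3},\,L\sigma\}\,N^{o(1)} .$$

The mechanism is as follows. With $r=e^T$ sensors, the sink sees the graph of the field with resolution $W\approx L/\sqrt T$ in position and $1/J$ in value, where $J\approx\max\{T,\sqrt T/\sigma\}$. Every extremum of the field creates a singularity in the distribution of its values. A window of length $W$ contains about $W$ extrema, so they can be told apart by their heights once $J\gg W$. They can then be located accurately, and they determine the field. The harder half of the paper shows that for $J\ll W$ no positive fraction of the field power can be recovered.

Section II presents the model and Section III discusses earlier work. Section IV states the main theorem and collects the tools. Sections V, VI and VII prove its three parts. Sections VIII and IX summarize and conclude.

## II. Assumptions and System Model

Let $N=2M+1$. We measure length in Nyquist intervals, so the field lives on $\mathbb T=\mathbb R/N\mathbb Z$. Let $\mathcal B$ be the $N$-dimensional space of real trigonometric polynomials with frequencies $\omega_k=2\pi k/N$, $|k|\le M$, with norm $\|h\|^2=\int_{\mathbb T}h^2$. The field $s$ is a standard Gaussian vector of $\mathcal B$. Its spectrum has identity covariance, and $\mathbb E\,s(x)^2=1$.

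The sink observes the pairs $(\hat x_q,p_q)$, $q=1,\dots,r$, where

$$p_q=s(\hat x_q+\delta_q)+n_q .$$

The nominal positions $\hat x_q$ are uniform on $\mathbb T$, the displacements $\delta_q$ are $\mathcal N(0,L^2)$, and the noise terms $n_q$ are $\mathcal N(0,\sigma^2)$. All these variables and $s$ are independent, and $L$ and $\sigma$ are known. This is Model B of [1] for a real Gaussian field and Gaussian noise, with $L=N\sigma_\delta$ and $\sigma=\sigma_n$. Throughout,

$$L\asymp N^a,\qquad \sigma\asymp N^{-b},\qquad 0<a\le1,\quad b\ge0 .$$

Fixed $\sigma_\delta$ and $\sigma_n$ correspond to $a=1$, $b=0$.

## III. Contribution with respect to previous work

Linear reconstruction under jitter goes back to Balakrishnan [2], and its large-system analysis is due to [1], [3]. Weller and Goyal [4], [5] designed nonlinear likelihood-based and Bayesian estimators. Their simulations show that these tolerate somewhat more jitter than linear filters. Kumar [6] showed that samples at entirely unknown locations do not identify a bandlimited field, but do so if their order is known. No order information is available here.

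In statistics the model is known as Berkson regression. With a known displacement law it is usually treated by deconvolving the conditional mean [7], [8], which is what a linear filter does. To our knowledge, the number of samples needed by an optimal estimator under large jitter had not been determined.

Some ideas are borrowed. The reduction to moments and the gap between typical and worst-case signals are familiar from multireference alignment [9]. The perturbation $s'(x)/(x-c)$, which moves only one critical value, is classical. One step of Appendix C follows the nonlinear maximum principle of Constantin and Vicol [10].

## IV. Preliminaries

### A. Performance metrics and main result

Let $\mathrm{MMSE}$ be the minimum of $N^{-1}\mathbb E\|\hat s-s\|^2$ over all estimators. Let $\mathrm{MSE}_{\rm lin}$ be the minimum over estimators linear in the $p_q$, with coefficients depending on the $\hat x_q$. The estimator $\hat s=0$ has error $1$.

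**Theorem 1.** *In the model of Section II, let $\theta=\min\{2a/3,\ \max(a-b,0)\}$. As $N\to\infty$:*

1. *$\mathrm{MSE}_{\rm lin}=\big(1-\sqrt{\log r}/(\pi L)\big)_++o(1)$.*
2. *If $\log r\ge N^t$ for a fixed $t>\theta$, then $\mathrm{MMSE}\to0$. If $b>a$, then $r\ge N^{17}$ suffices.*
3. *If $\log r\le N^t$ for a fixed $0<t<\theta$, then $\mathrm{MMSE}\to1$. This holds for any choice of the nominal positions, even an adaptive one.*

### B. Some mathematical tools

We write $X\lesssim Y$ for $X\le N^{o(1)}Y$ with a uniform $o(1)$, and "w.h.p." for "with probability tending to one". Constants $C$ may change from line to line, and $N$ is large. We use the following standard facts.

**(T1)** A trigonometric polynomial with frequencies in $[-\Omega,\Omega]$ satisfies $\|h'\|_\infty\le\Omega\|h\|_\infty$ and $|h(z)|\le e^{\Omega|\Im z|}\|h\|_\infty$ [11]. On $\mathcal B$ we have $\|h\|_\infty\le\|h\|$.

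**(T2)** Let $P$ be a polynomial of degree at most $J$, bounded by $1$ on $[-1,1]$. Then $|P'|\le J^2$ on $[-1,1]$ and $|P'(0)|\le J$. Moreover $|P(z)|\le e^{J|z|}$ on $\mathbb C$, and $|P(y)|\le(2|y|)^J$ for real $|y|\ge1$ [11].

**(T3)** For a smooth stationary centered Gaussian field $X$ with variance at most $1$ and bounded derivative variance, Rice's formula gives $\mathbb P(\max_{[0,1]}|X|>y)\le Ce^{-y^2/2}$. In particular $\|s\|_\infty\le\log N$ w.h.p.

The field $s$ converges in law, locally uniformly on $\mathbb C$, to the *sinc process*, whose covariance is $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. This process is ergodic and has full support in $C^2$ of any compact interval. Its values and derivatives at distinct points are jointly nondegenerate. Its critical points are a.s. nondegenerate and have density $\sqrt{3/5}$. See [12] for the Rice formulas.

**(T4)** Let $\vartheta(u)=|u|/\log^2(2+|u|)$. There is a real even entire function $\chi$ of exponential type at most $1$, with $\chi(0)=1$ and $|\chi(u)|\le Ce^{-\vartheta(u)}$ on $\mathbb R$ [13].

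Finally, put $\Omega_W=\{\omega\in(2\pi/N)\mathbb Z:|\omega|\le1/W\}$.

## V. Analysis of Linear Filters

Let $\mathbf C=\operatorname{diag}(e^{-L^2\omega_k^2/2})$ and $(\mathbf R)_{kl}=N^{-1}\sum_qe^{-\mathrm i(\omega_k-\omega_l)\hat x_q}$. Given the nominal positions, the residuals $p_q-\mathbb E[p_q\mid s]$ are uncorrelated with $s$ and with each other. Their variance is $\gamma=1+\sigma^2-N^{-1}\operatorname{Tr}\mathbf C^2\asymp1$. As in [1], the optimal linear filter therefore has error covariance $(\mathbf I+\mathbf{CRC}/\gamma)^{-1}$.

Since $\mathbf R_{kk}=r/N$, the $k$-th diagonal entry of this matrix is at least

$$\big(1+re^{-L^2\omega_k^2}/(N\gamma)\big)^{-1}.$$

If $r\ge N^3$, then $\mathbb E\|N\mathbf R/r-\mathbf I\|_F^2\le1/N$. So w.h.p. $\mathbf R\succeq(r/2N)\mathbf I$, and the same expression with $r/2$ in place of $r$ is an upper bound. As $\log N=o(L^2)$, both bounds pass from $o(1)$ to $1-o(1)$ at $|\omega_k|=\sqrt{\log r}/L+o(1)$. For $r<N^3$ the lower bound suffices. Averaging over $k$ proves part 1 of Theorem 1. ∎

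*Remark.* No estimator improves on the order $L^2$ in the worst case. The fields $\pm\cos(\omega_Mx)$ have period $N/M$ and are translates of each other. The laws of one observation thus differ by $O(e^{-L^2\omega_M^2/2})$ in total variation. The gain below is a property of typical fields.

## VI. Analysis above the Threshold

### A. Estimating the graph of the field

For resolution parameters $W$ and $J$, define

$$E_s(\omega,\xi)=\int_{\mathbb T}e^{\mathrm i\omega x+\mathrm i\xi s(x)}dx,\qquad \|E\|_1=\sum_{\omega\in\Omega_W}\int_0^J|E(\omega,\xi)|\,d\xi .$$

The MMSE is nonincreasing in $r$, so we may assume $r=\lceil\exp N^t\rceil$ with $\theta<t<2a$. Since $t>\theta$, we can choose

$$a-t/2<w<j<\min\{1,\max(t,\,b+t/2)\}.$$

Put $W=N^w$ and $J=N^j$, and estimate $E_s$ by

$$\hat E(\omega,\xi)=\frac Nr\sum_q e^{L^2\omega^2/2}\,e^{\mathrm i\omega\hat x_q}\,e_\xi(p_q).$$

The true position $\hat x_q+\delta_q$ is uniform and independent of $\delta_q$. The factor $e^{L^2\omega^2/2}=r^{o(1)}$ therefore compensates the jitter exactly in the mean. To compensate the noise, fix $s$ with $\|s\|_\infty\le\log N$ and choose $e_\xi$ as follows.

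- If $j<b+t/2$, take $e_\xi(p)=e^{\mathrm i\xi p+\sigma^2\xi^2/2}$. The estimate is unbiased, and $|e_\xi|=r^{o(1)}$.
- Otherwise $j<t$. Take $e_\xi(p)=\sum_{k\le k_0}(\mathrm i\xi)^k\,\mathbb E_Z(p+\mathrm i\sigma Z)^k/k!$, with $Z$ standard normal and $k_0=\lceil J\log^2N\rceil$. Since $\mathbb E(y+n_q+\mathrm i\sigma Z)^k=y^k$, the bias is at most $N(e/\log N)^{k_0}$. Also $\mathbb E|e_\xi(p_q)|^2\le N^{Ck_0}=r^{o(1)}$.

In both cases $\|\hat E-E_s\|_1\le N^{-4}/2$ w.h.p.

For $b>a$ and $r=N^{17}$, take instead $W=\min(L,N/20)$, $w=a$ and $a<j<\min(b,2)$, with the first choice of $e_\xi$. Both compensating factors are bounded. Hence $\mathbb E\|\hat E-E_s\|_1\le CN^4/\sqrt r$, and the same conclusion holds.

### B. From the extrema to the field

**Lemma VI.1.** *Let $W=N^{w+o(1)}\le N/20$ and $J=N^j$, with $0<w<j\le2$. Let $(s,\bar s)$ be any coupling of two copies of the field such that $\|E_s-E_{\bar s}\|_1\le N^{-4}$ w.h.p. Consider the critical points $c$ of $s$ with $|s''(c)|\ge1/\log N$. W.h.p., uniformly at all but $o(N)$ of them,*

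$$|s(c)-\bar s(c)|+|s'(c)-\bar s'(c)|=o(1).$$

*Proof:* See Appendix A.

Draw $\bar s$ from the posterior law, independently of $s$ given the data. Then $\mathbb E\|s-\bar s\|^2=2N\,\mathrm{MMSE}$. Both fields have the same joint law with the data, so $\hat E$ is close to both $E_s$ and $E_{\bar s}$, and the lemma applies.

Shift both fields by one uniform point of $\mathbb T$, and let $(f,\bar f)$ be a subsequential limit in law. Each of $f,\bar f$ is a sinc process. A fixed window contains an exceptional critical point with probability $o(1)$. Hence every critical point of $f$ is a zero of $f-\bar f$ of order at least two. By (T3), the number $n(R)$ of zeros of $f-\bar f$ in $|z|\le R$ is at least $(4\sqrt{3/5}-o(1))R$.

On the other hand, $\mathbb E|f(z)-\bar f(z)|^2\le4e^{2\pi|\Im z|}$. By Borel–Cantelli, the mean of $|f-\bar f|^2e^{-2\pi|\Im z|}$ over $|z|=R$ is a.s. at most $R^2$ for large integers $R$. If $f\ne\bar f$, Jensen's formula and the concavity of the logarithm give

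$$\int_1^R n(v)\,\frac{dv}{v}\le2R+O(\log R).$$

This is impossible, because $4\sqrt{3/5}>2$. So $f=\bar f$, and uniform integrability gives $N^{-1}\mathbb E\|s-\bar s\|^2\to0$. This proves part 2 of Theorem 1. ∎

## VII. Analysis below the Threshold

### A. Reduction to moments

Let $W=N^w$ and $J=\lceil N^j\rceil$. Let $F(s)\in\mathbb R^m$ list the integrals of $s^k$, $1\le k\le J$, against the real Fourier basis with frequencies in $\Omega_W$. Thus $m\le2NJ/W$. A vector $\Psi\in\mathbb R^m$ is identified with a function $\Psi(x,y)$, trigonometric in $x$ and polynomial in $y$, such that

$$\langle\Psi,F(s)\rangle=\int_{\mathbb T}\Psi(x,s(x))\,dx,\qquad \Psi(x,0)=0 .$$

We always write $\Phi=\partial_y\Psi$.

**Theorem 2.** *Let $0<j<w<1$ and $\epsilon>0$. Uniformly over measurable maps $v$ from $\mathbb R^m$ to the unit ball of $\mathcal B$,*

$$\mathbb P\big(\langle s,v(F(s))\rangle\ge4\epsilon\sqrt N\big)\to0 .$$

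We first deduce part 3 of Theorem 1. Since $t<\theta$, we can choose

$$\max(t,\,b+t/2)<j<w<a-t/2 .$$

Given $s$ and a nominal position $\hat x$, the measure has density $\int_{\mathbb T}\gamma_L(x-\hat x)\,\gamma_\sigma(\cdot-s(x))\,dx$. Here $\gamma_L$ is the wrapped jitter density and $\gamma_\sigma$ is the noise density.

Truncating the Fourier series of $\gamma_L$ to $\Omega_W$ costs at most $\exp(-N^{2(a-w)+o(1)})$ in $L^1$.

The $L^1$-valued map $y\mapsto\gamma_\sigma(\cdot-y)$ is entire, with norm $e^{(\Im y)^2/2\sigma^2}$. By the Bernstein ellipse bound, its Chebyshev expansion of degree $J$ on $[-\log N,\log N]$ has error at most

$$(2/\xi)\exp\big(2\xi^2\sigma^{-2}\log^2N-J\xi\big),\qquad 0<\xi\le1 .$$

For $\xi=\min\{1,J\sigma^2/(4\log^2N)\}$ this is $\exp(-N^{\min(j,2j-2b)+o(1)})$.

Both errors are $o(1/r)$, uniformly in $\hat x$. The truncated expression depends on $s$ only through $F(s)$. Therefore two fields bounded by $\log N$ and having the same $F$ generate data whose laws differ by $o(1)$ in total variation, under any adaptive deployment.

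Draw $\bar s$ from the conditional law given $F(s)$, and generate the data from $\bar s$. This changes the joint law of $s$ and the data by $o(1)$, and makes the data a randomized function of $F(s)$. Apply Theorem 2 to the direction $v$ of the posterior mean $\hat s$. It gives $\mathbb E\|\hat s\|=\mathbb E\langle s,v\rangle=o(\sqrt N)$. Since $\mathbb E\|\hat s\|^4\le CN^2$, we obtain $\mathrm{MMSE}=1-N^{-1}\mathbb E\|\hat s\|^2\to1$. ∎

### B. Regular fields

The inequality $m\ll N$ does not by itself prove Theorem 2, since a few exact real numbers can encode many bits. We shall show that the image of $F$ is not much larger than its Jacobian predicts. High powers of $s$ are dominated by the high peaks, so these must first be almost frozen.

Put $\Lambda=N^{\min(j,w-j)/20}$, so that $m\le4N\Lambda^{-20}$. Define

$$Q(y)=\Lambda^{-6}e^{y^2/2},\qquad Q_{\max}=\lceil J\log N\rceil,\qquad \Delta(y)=\frac{e^{y^2/2}}{J\Lambda^{12}},\qquad \ell=J\Lambda^6 .$$

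Define $A_1,A_2>0$ by $Q(A_1)=\Lambda^2$ and $Q(A_2)=Q_{\max}$. Both are of order $\sqrt{\log N}$. We have $A_1+1\le A_2$, and $\Delta\le\Lambda^{-5}$ on $[-1,A_2]$.

Let $Y_n=\max_{[n,n+1]}|s|$. The *pattern* of $s$ is the integer vector with entries $Q_n=\min\{\lceil Q(Y_n)\rceil,Q_{\max}\}$ if $Q(Y_n)\ge\Lambda$, and $Q_n=0$ otherwise. It defines a weight and a norm:

$$g(x)=\max_n\big(Q_n-\Lambda^{-2}\operatorname{dist}(x,[n,n+1])\big)_+,\qquad \|h\|_g^2=\int_{\mathbb T}h^2e^{2g}.$$

For $y\in[-1,A_2]$ put $\bar y=\max(y,A_1)$. A point $c$ is a *$y$-peak* of $s$ if:

- **(P1)** $s'(c)=0$ and $|s(c)-y|\le\Delta(y)$.
- **(P2)** $s''\le-1$ and $s\ge-6$ on $[c-\frac12,c+\frac12]$, and $s(c+1)\le-2$.
- **(P3)** $|s(c+u)|\le\max\{\bar y,\sqrt{2\log(\Lambda|u|)}\}-1$ for $\frac12\le|u|\le\ell$.
- **(P4)** $\displaystyle\int_{|u|\le\Lambda^4}\frac{du}{(1+|u|)(|s'(c+u)|+N^{-3})}\le\Lambda^{1/4}$.

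Let $\Pi$ be a low-pass filter with a smooth even symbol $0\le\phi\le1$. We require $\phi=1$ for $|\omega|\le\pi-2/\Lambda$, $\phi=0$ for $|\omega|\ge\pi-1/\Lambda$, and $|\phi^{(k)}|\le C_k\Lambda^k$. A field is *regular* if:

- **(R1)** $\|s\|_\infty\le\log N$ and $\|s-\Pi s\|_\infty\le\Lambda^{-1/2}\log N$.
- **(R2)** $\sum_nQ_n\le N\Lambda^{-5}$.
- **(R3)** For all $x\in\mathbb T$ and $y\in[-1,A_2]$, both $s$ and $-s$ have a $y$-peak within $W/\Lambda$ of $x$.

**Lemma VII.1.** *The field is regular w.h.p.*

*Proof:* See Appendix B.

We compare the size of a test function with its response to perturbations of the field:

$$\|\Phi\|_*=\max_{x,y}|\Phi(x,y)|e^{-\frac32Q(y)},\qquad \operatorname{sens}(\Phi)=\sup_{h\in\mathcal B,\ \|h\|_g\le1}\Big|\int_{\mathbb T}\Phi(x,s(x))h(x)\,dx\Big| .$$

For regular $s$ and $|y|\le|s(x)|$,

$$|\Phi(x,y)|+|\partial_y\Phi(x,y)|\le e^{2g(x)+2\Lambda}\|\Phi\|_* .\tag{1}$$

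To see this, let $x\in[n,n+1]$. If $Q_n<Q_{\max}$, then $Q(y)\le g(x)+\Lambda$. If $Q_n=Q_{\max}$, use $|\Phi|\le2(2\log N)^J\|\Phi\|_*$, from (T2). In both cases the derivative costs a factor $J^2$, again by (T2).

**Lemma VII.2.** *For every regular field and every $\Psi$, we have $\|\Phi\|_*\le e^{\Lambda^3}\operatorname{sens}(\Phi)$.*

*Proof:* See Appendices C and D.

### C. Proof of Theorem 2

There are $e^{o(N)}$ patterns satisfying (R2). Fix one, and let $\mathcal G$ be the set of regular fields with this pattern. By Lemma VII.1, it suffices to bound the probability of

$$\{s\in\mathcal G,\ \langle s,v(F(s))\rangle\ge4\epsilon\sqrt N\}$$

by $e^{-c_\epsilon N}$, with $c_\epsilon>0$ independent of the pattern and of $v$.

*Freezing the peaks.* Diagonalize $\|\cdot\|_g^2$ in an orthonormal basis of $\mathcal B$, with eigenvalues $\lambda_k\ge1$. Suppose $h$ vanishes to order $d_n=\lceil50\Lambda^2Q_n\rceil$ at each $n$. By (R2), these are $o(N)$ linear conditions. Taylor's formula and (T1) give $|h(x)|\le e^{-d_n}\|h\|$ for $|x-n|\le2\Lambda^2Q_n$. Hence $|h|e^g\le\|h\|/N$ wherever $g>0$. By the min-max principle, all but $o(N)$ of the $\lambda_k$ are at most $1+1/N$.

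Write $s=s_0+\Sigma z$, where $\Sigma=\operatorname{diag}(\lambda_k^{-1/2})$, and where $z\sim\mathcal N(0,I)$ and $s_0\sim\mathcal N(0,I-\Sigma^2)$ are independent. Then $\|\Sigma z\|_g=|z|$ and $\mathbb E\|s_0\|^2=o(N)$. By Gaussian concentration and $\binom Nm=e^{o(N)}$, the following hold outside an event of exponentially small probability:

- $\|s_0\|\le\epsilon\sqrt N$ and $|z|\le2\sqrt N$;
- $|z_I|\le\epsilon\sqrt N$ for every set $I$ of $m$ coordinates.

Fix such an $s_0$. Let $\mathcal Z$ be the set of such $z$ with $s_0+\Sigma z\in\mathcal G$, and put $f(z)=F(s_0+\Sigma z)$.

*The image is small.* For $z\in\mathcal Z$, the quantity $|Df(z)^{\mathsf T}\Psi|$ equals $\operatorname{sens}(\Phi)$ for the field $s_0+\Sigma z$. By Lemma VII.2, $Df(z)$ has full rank. For $z,z'\in\mathcal Z$, Taylor's formula, (1) and Lemma VII.2 give

$$|\langle\Psi,f(z')-f(z)\rangle|\le4\sqrt N\operatorname{sens}(\Phi)+8Ne^{2\Lambda}\|\Phi\|_*\le e^{2\Lambda^3}|Df(z)^{\mathsf T}\Psi| .$$

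This holds for all $\Psi$. So $f(\mathcal Z)-f(z)$ lies in the image under $Df(z)$ of the ball of radius $e^{2\Lambda^3}$.

Let $V$ be the volume of the closure of $f(\mathcal Z)$. If $V=0$, then $\mathcal Z$ is null, since $f$ is a submersion on it. Otherwise, for every $z\in\mathcal Z$,

$$\det\big(Df(z)Df(z)^{\mathsf T}\big)^{1/2}\ge(2e^{2\Lambda^3})^{-m}V=e^{-o(N)}V .$$

By the Cauchy–Binet formula, some $m\times m$ minor of $Df(z)$, with column set $I$, has modulus at least $e^{-o(N)}V$.

*Change of variables.* Fix $I$, and consider the map $z\mapsto(f(z),z_{I^c})$ on the corresponding part of $\mathcal Z$. Its Jacobian is at least $e^{-o(N)}V$. By Bézout's theorem it is at most $J^m=e^{o(N)}$ to one.

On the event under study,

$$\big\langle z_{I^c},(\Sigma v(f(z)))_{I^c}\big\rangle\ge2\epsilon\sqrt N .$$

For each value of $f(z)$, this confines $z_{I^c}$ to a set of Gaussian measure at most $e^{-2\epsilon^2N}$. The density of $z_I$ is at most $1$. The area formula therefore bounds the probability by $e^{o(N)}V^{-1}\cdot V\cdot e^{-2\epsilon^2N}$. Summing over $I$ completes the proof. ∎

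## VIII. Summary of Results

For the model of Section II, Table I gives the size of $\log r$ at which the error becomes small.

**Table I**

| Noise level | Best linear filter | Best estimator |
|---|---|---|
| $0\le b\le a/3$ | $(1+o(1))\pi^2L^2$ | $L^{2/3}N^{o(1)}$ |
| $a/3\le b<a$ | $(1+o(1))\pi^2L^2$ | $L\sigma\,N^{o(1)}$ |
| $b=a$ | $(1+o(1))\pi^2L^2$ | at most $N^{o(1)}$ |
| $b>a$ | $(1+o(1))\pi^2L^2$ | at most $17\log N$ |

> **Example 1:** *Buoys drift over a fixed fraction of the observed area, so $a=1$. We ask whether more accurate sensors are useful.*
>
> With a linear filter they are not: $\log r$ must be of order $N^2$ for every $b$. With the optimal estimator the exponent stays at $2/3$ until $\sigma$ falls to $N^{-1/3}$. It then equals $1-b$, and for $b>1$ the required network has polynomial size.

## IX. Conclusions

For real one-dimensional Gaussian fields with a flat spectrum, we found the exponent governing the number of sensors under large Gaussian jitter and Gaussian noise. Linear filters miss this exponent by a factor of at least three. For $b<a$, the optimal error passes from one to zero where the extrema of the field become distinguishable by their heights.

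We did not determine the factor $N^{o(1)}$ in $\log r$, or the best polynomial when $b>a$. We make no claim on the computational cost of the optimal estimator. Complex and multidimensional fields are not covered.

## Appendix A: Proof of Lemma VI.1

In this appendix $\Lambda=N^{(j-w)/25}$ and $\nu=\Lambda/\sqrt J$. Thus $J\ge\Lambda^{25}$ and $W/J\lesssim\Lambda^{-25}$. We work on the event that both fields are bounded by $\log N$.

*a) Flat points.* Call $x$ *flat* if $|s'(x)|\le\nu$. A flat point $x$ is *good* if every flat $x'$ with $|x'-x|\le\Lambda W$ and $|s(x')-s(x)|\le2\nu^2$ lies within $\Lambda^4\nu$ of $x$. Otherwise it is *bad*.

The probability that $x$ is flat with $|s''(x)|<\Lambda^{-3}$ is $O(\nu\Lambda^{-3})$. If $x$ is flat and $|s''(x)|\ge\Lambda^{-3}$, no flat point lies at a distance between $\Lambda^4\nu$ and $\Lambda^{-4}$ from it. If such an $x$ is bad, there is therefore $u\in\nu\mathbb Z$ with $\Lambda^{-4}/2\le|u|\le\min(\Lambda W,N/2)$ and

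$$|s'(x+u)|\lesssim\nu,\qquad |s(x+u)-s(x)|\lesssim\nu^2 .$$

The vector $(s'(x),s'(x+u),s(x+u)-s(x))$ has density at most $C\min(|u|,1)^{-4}$. For $|u|$ bounded below, this follows from (T3) and the decay of the covariance. For small $u$, a linear map of determinant one turns it into $(s',us'',-u^3s'''/12)$ to leading order.

The union over $u$ thus has probability $\lesssim(\Lambda W/\nu)\Lambda^{16}\nu^4\lesssim\nu\Lambda^{-6}$. By Markov's inequality, w.h.p. the bad points of each field have total length at most $N\nu\Lambda^{-2}$.

*b) Usable extrema.* The critical points of $s$ with $|s''(c)|\ge1/\log N$ are separated by $\gtrsim1$. All points within $\nu/\log^2N$ of them are flat. Call such a $c$ *usable* if one of these points is good. By a), all but $o(N)$ are usable.

To a usable $c$ attach the box

$$|x-c|\le\Lambda W/3,\qquad |y-s(c)|\le\nu^2/3 .$$

By goodness, these boxes are disjoint. Also, every flat $x$ with $(x,s(x))$ in the box lies within $2\Lambda^4\nu$ of $c$.

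*c) Test functions.* Take a Schwartz function $\alpha_0\ge0$ with $\alpha_0(0)=1$ and spectrum in $[-\frac12,\frac12]$. Let $\alpha$ be the $N$-periodization of $\alpha_0(\cdot/W)$. Let $\beta\ge0$ be a smooth nonzero bump supported in $[\frac12,1]$. Put

$$\Psi_0(x,y)=\alpha(x-c)\int\beta(\xi)e^{\mathrm iJ\xi(y-s(c))}d\xi,\qquad \Psi_1=(e^{2\pi\mathrm i(x-c)/N}-1)\Psi_0 ,$$

and $I_k(s)=\int\Psi_k(x,s(x))\,dx$. The hypothesis gives $|I_k(s)-I_k(\bar s)|\le CN^{-4}$.

Let $\zeta$ be a smooth even cutoff, equal to $1$ near $0$ and supported in $[-1,1]$. Inserting the factor $\zeta(s'/\nu)$ changes $I_k(s)$ by $O(N^{-10})$. Indeed, on the complementary part each integration by parts gains $N^{o(1)}/(J\nu^2)=N^{o(1)}\Lambda^{-2}$. The same holds for $\bar s$. Moreover $\Psi_k=O(N^{-11})$ outside the box. So, for either field, only flat points whose graph lies in the box matter.

For $s$, substitute $x=c+v/\sqrt{J|s''(c)|}$. The relevant range is $|v|\lesssim\Lambda$. On it the integrand of $I_0$ differs by $\lesssim\Lambda^3/\sqrt J$ from

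$$\alpha(0)\,\zeta\big(v\sqrt{|s''(c)|}/\Lambda\big)\int\beta(\xi)e^{\pm\mathrm i\xi v^2/2}d\xi .$$

The Fresnel integrals in $v$ tend to $\sqrt{2\pi/\xi}\,e^{\pm\mathrm i\pi/4}$, whose phase does not depend on $\xi$. Together with b), this gives

$$|I_0(s)|\gtrsim J^{-1/2},\qquad |I_1(s)|\lesssim(\Lambda^4\nu)^2/N .$$

*d) Comparison.* It follows that $|I_0(\bar s)|\gtrsim J^{-1/2}$. So the flat points of $\bar s$ in each box have total length $\gtrsim J^{-1/2}$. By a) and disjointness, all but $\lesssim N/\Lambda$ boxes contain a good flat point $\bar x$ of $\bar s$. In such a box, every flat point of $\bar s$ is within $\Lambda^4\nu$ of $\bar x$. Hence

$$I_1(\bar s)=(e^{2\pi\mathrm i(\bar x-c)/N}-1)\,I_0(\bar s)+O\big((\Lambda^4\nu)^2/N\big).$$

Therefore $|\bar x-c|\lesssim\Lambda^8\nu^2\sqrt J\le\Lambda^{-2}$. Since $|\bar s'(\bar x)|\le\nu$ and $|\bar s(\bar x)-s(c)|\le\nu^2$, the claim follows from (T1). ∎

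## Appendix B: Proof of Lemma VII.1

Property (R1) follows from (T3), since $s-\Pi s$ has variance $O(1/\Lambda)$. Also by (T3), $\mathbb E\,Q_n\le C\Lambda^{-6}\log N$, which gives (R2). We prove (R3) for $s$; the case of $-s$ is identical.

*a) Finite range.* Write $s=s_1+s_2$, with independent stationary Gaussian fields of spectral weights $\phi^2$ and $1-\phi^2$. W.h.p. $\|s_2\|_{C^2}\lesssim\Lambda^{-1/2}$, and we condition on such an $s_2$.

The field $s_1$ is white noise convolved with the kernel of $\Pi$. This kernel and its derivatives are $O_k((\Lambda/|u|)^k)$ for all $k$. Truncate it smoothly to $[-\Lambda^2,\Lambda^2]$. We obtain a stationary $2\Lambda^2$-dependent field $X$ with $\|X-s_1\|_{C^3}\le N^{-10}$ w.h.p.

It suffices to find peaks of $\tilde s=X+s_2$ with some slack: tolerance $\Delta(y)/2$ in (P1), a fixed margin in (P2) and (P3), and a factor $2$ in (P4). The slack also lets us restrict $y$ to a grid of step $N^{-2}$.

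*b) One peak.* Condition on $\tilde s(c)=y'$ and $\tilde s'(c)=0$, where $|y'-y|\le\Delta(y)/2$. The covariance of $X$ and its derivatives are within $O(1/\Lambda)$ of those of $s$, namely $K(u)=\sin(\pi u)/(N\sin(\pi u/N))$. Gaussian regression gives

$$\tilde s(c+u)=yK(u)+X_0(u)+e(u).$$

Here $e$ is deterministic and $o(1)$ in $C^2$, and $X_0$ is $X$ conditioned on $X(0)=X'(0)=0$.

By (T3), with probability bounded below, $X_0$ is within $0.1$ of $10(\operatorname{sinc}-1)$ in $C^2[-2,2]$. Then $\tilde s(c+\cdot)$ is within $0.2$ of $(y+10)\operatorname{sinc}-10$. This gives (P2), since $\operatorname{sinc}''\le-1$ and $\operatorname{sinc}\ge0.6$ on $[-\frac12,\frac12]$.

Property (P3) holds w.h.p. For $\frac12\le|u|\le\log N$ we have $|yK(u)|\le0.7\bar y$, and w.h.p. $|X_0|\le0.1A_1$. For $\log N\le|u|\le\ell$ all regression terms are $o(1)$ w.h.p. There (T3) bounds the failure probability by $\sum_{n\le\ell}N^{o(1)}/(\Lambda n)=o(1)$.

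For (P4), the variance of $X_0'(u)$ is bounded below on $\frac12\le|u|\le\Lambda^4$. This part of the integral therefore has mean $O(\log^2N)$. On $|u|\le\frac12$, (P2) gives $|\tilde s'(c+u)|\ge|u|$.

Thus (P2)–(P4) hold, with slack, with conditional probability bounded below. Put $p=\Delta(y)e^{-y^2/2}=1/(J\Lambda^{12})$. An interval of length $\frac14$ contains at most one peak, by concavity. By the Kac–Rice formula [12, Ch. 6], it contains one with probability at least $p/C$. By the same formula, it contains some critical point with height within $\Delta(y)$ of $y$ with probability $\lesssim p$.

*c) Many peaks.* In a stretch of length $\ell$, take $n\asymp J\Lambda^4$ such intervals, spaced by $3\Lambda^2$. The events in the last sentence of b) are independent for these intervals. By Bonferroni's inequality, the stretch contains a peak with probability at least

$$np/C-N^{o(1)}(np)^2\ge\Lambda^{-8}/C .$$

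An interval of length $W/(2\Lambda)$ contains $\Lambda^{12}$ stretches at mutual distance at least $3\ell$. The corresponding events are independent. So the interval contains no peak with probability at most $\exp(-\Lambda^4/C)$. A union bound over the grid of heights and over integer starting points gives (R3). ∎

## Appendix C: Proof of Lemma VII.2, low levels

Let $\Phi\ne0$, and let $\|\Phi\|_*$ be attained at $(x_0,y_0)$. This appendix treats $|y_0|\le A_1$, and Appendix D treats $|y_0|>A_1$. The problem is invariant under the reflection $(s,y)\mapsto(-s,-y)$ and under $\Psi\mapsto-\Psi$.

Two facts serve in both cases. First, (P1)–(P3) imply that at a $y$-peak $c$,

$$g(c+u)\le1.1\,Q(\bar y)+\Lambda^{-2}\min(|u|,N)\le1.1\,Q(\bar y)+o(\vartheta(u)/\Lambda).\tag{2}$$

Indeed, $Q(s(c+u))\le\max\{Q(\bar y+\Delta(y)),\Lambda^{-5}|u|\}$ for $|u|\le\ell$. Cells farther away do not affect $g(c)$, because $\ell/\Lambda^2\gg Q_{\max}$. Finally, $g$ is periodic and $\Lambda^{-2}$-Lipschitz.

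Second, let $h$ be entire, of exponential type at most $\pi$, and rapidly decreasing on $\mathbb R$. The real and imaginary parts of its $N$-periodization lie in $\mathcal B$. Hence

$$Z=\int_{\mathbb R}\Phi(c+u,s(c+u))h(u)\,du\quad\text{satisfies}\quad |Z|\le N\operatorname{sens}(\Phi)\,\sup_u(1+u^2)|h(u)|e^{g(c+u)} .\tag{3}$$

We write $D(u)=s(c)-s(c+u)$.

*a) Choice of a level.* Suppose the lemma fails. Let $H(A)$ be the maximum over $x$ of the $\frac12$-Hölder seminorm of $\Psi(x,\cdot)$ on $[-A,A]$. By (T2), $H(A_1)\ge N^{-3}\|\Phi\|_*$. Also $\log(H(A_1+1)/\|\Phi\|_*)\le\Lambda^2N^{o(1)}$.

With $\rho=\Lambda^{-3}$, the pigeonhole principle gives $A\in[A_1,A_1+1]$ such that $H(A+\rho)\le2H(A)$. Put $H=H(A)$ and $S=\max_{x,\,|y|\le A}|\Psi|$. Then $S\le\sqrt A\,H$.

*b) An oscillatory bound.* Let $c$ be a peak. Let $P$ be a polynomial of degree at most $J$. Suppose it has $\frac12$-Hölder seminorm $H_0$ on an interval of length between $1$ and $\log N$ that contains $s(c+u)$ for all $|u|\le\Lambda^4$. If $|e|+|e'|\le1/(1+|u|)$, then

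$$\Big|\int_{|u|\le\Lambda^4}P'(s(c+u))\,e(u)\,du\Big|\lesssim\Lambda^{1/4}H_0 .\tag{4}$$

To prove this, note that $|P'|\lesssim J^2H_0$ by (T2). Extend $P$ by constants and mollify at the scales $4^{-n}$. This writes $P$, up to a constant, as a sum of $O(\log N)$ pieces $f$. Each satisfies $|f|\lesssim H_0\epsilon$ and $|f'|\lesssim H_0/\epsilon$ for some $\epsilon\in[N^{-3},1]$.

For each piece insert

$$1=\frac{\epsilon^2}{s'^2+\epsilon^2}+\frac{s'^2}{s'^2+\epsilon^2},$$

and integrate the second term by parts. The result is

$$\lesssim H_0+H_0\int\Big(\frac{\epsilon\,|e|}{s'^2+\epsilon^2}+|e'|\Big)du .$$

Since $\epsilon/(s'^2+\epsilon^2)\le2/(|s'|+N^{-3})$, (P4) gives (4).

*c) Moving one critical value.* Fix $x_*\in\mathbb T$ and $y\in[-1,A]$, and put $\psi=\Psi(x_*,\cdot)$. Take a $y$-peak $c$ within $W/\Lambda$ of $x_*$. By (P1)–(P3), $y-D(u)\in[-A,A]$ for $|u|\le\Lambda^4$. We claim that

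$$\Gamma=\int_{|u|\le\Lambda^4}\frac{\psi(y)-\psi(y-D(u))}{u^2}\,du\quad\text{satisfies}\quad|\Gamma|\le\Lambda^{-1/5}H .\tag{5}$$

Apply (3) with

$$h(u)=\chi(u/\Lambda)\,\frac{(\Pi s)'(c+u)-(\Pi s)'(c)}{u},$$

which has type at most $\pi$. We have $Q(\bar y)\lesssim\Lambda^2$ and $\operatorname{sens}(\Phi)<e^{-\Lambda^3}\|\Phi\|_*$. So (2) and (T4) give $|Z|\le H/N$. By (1), (2) and (T4), the range $|u|>\Lambda^4$ also contributes at most $H/N$ to $Z$.

On $|u|\le\Lambda^4$ we have $|h|+|h'|\lesssim1/(1+|u|)$. We make three replacements and bound each error by (4).

1. Replace the first argument of $\Phi$ by $x_*$. Expand in powers of $c+u-x_*$, whose modulus is at most $2W/\Lambda$. By (T1), $\partial_x^k\Psi(x_*,\cdot)$ has seminorm at most $2HW^{-k}$ on $[-A-\rho,A+\rho]$. The error is $\lesssim\Lambda^{-3/4}H$.
2. Replace the second argument by $y-D(u)$. Apply (T2) to $v\mapsto\psi(z_1+v)-\psi(z_2+v)$ on $|v|\le\rho/2$. It shows that $\psi(\cdot+s(c)-y)-\psi$ has seminorm at most $4HJ\Delta(y)/\rho\lesssim H/\Lambda$ on $[-A,A]$. The error is $\lesssim\Lambda^{-3/4}H$.
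3. Replace $h$ by $\chi(u/\Lambda)s'(c+u)/u$. By (R1) and (T1), the difference and its derivative are $\lesssim\Lambda^{-1/2}/(1+|u|)$. The error is $\lesssim\Lambda^{-1/4}H$.

The integrand is now $\chi(u/\Lambda)/u$ times the derivative of $\psi(y-D(u))-\psi(y)$. Integrate by parts, using

$$(\chi(u/\Lambda)/u)'=-u^{-2}+O(\min\{\Lambda^{-2},u^{-2}\}).$$

The integral equals $-\Gamma+O(S/\Lambda)$. This proves (5).

*d) $H\lesssim S$.* On $|u|\le\frac12$ use the coordinate $\eta=\operatorname{sgn}(u)\sqrt{D(u)}$, and put $\kappa=\sqrt{|s''(c)|/2}\ge\frac12$. By (P2) and (T1), the derivative of $1/u-\kappa/\eta$ is $\lesssim1$ in modulus. Hence $\Gamma=\kappa\,\psi^\sharp(y)+O(N^{o(1)}S)$, where

$$\psi^\sharp(y)=\int_0^1\frac{\psi(y)-\psi(y-v)}{v^{3/2}}\,dv .$$

By (5), $|\psi^\sharp(y)|\lesssim S+\Lambda^{-1/5}H$ for all $x_*$ and all $y\in[-1,A]$.

Choose $x_*$, $y$ and $d>0$ attaining $H$, so that $|\psi(y+d)-\psi(y)|=H\sqrt d$. If $d\ge10^{-3}$, then $H\le CS$. Otherwise, by symmetry, we may assume $y\ge-1$ and that the difference is positive. The function $k(v)=\psi(y+d-v)-\psi(y-v)$ is then maximal on $[0,1]$ at $v=0$. Therefore

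$$\psi^\sharp(y+d)-\psi^\sharp(y)\ge\int_{4d}^1\frac{k(0)-k(v)}{v^{3/2}}\,dv .$$

The term $k(0)$ contributes $H(1-2\sqrt d)$. In the term $k(v)$, move the difference onto the kernel and use $|\psi(y-v)-\psi(y)|\le H\sqrt v$. The ranges $[3d,4d]$, $[4d,1-d]$ and $[1-d,1]$ contribute at most $H/4$, $3H/8$ and $2dH$. So the right side is at least $H/4$, and $H\lesssim S$.

*e) Maximum principle.* Now choose $(x_*,y)$ attaining $S$. By symmetry, $y\ge0$ and $\psi(y)=S$. The integrand of $\Gamma$ is then nonnegative. By (P2), $y-D(u_0)=0$ for some $u_0\in[0,1]$. Since $\psi(0)=0$, we have $\psi(y-D(u))\le S/2$ whenever

$$|u-u_0|\le\frac{(S/2H)^2}{\pi\log N}.$$

By d), $\Gamma\gtrsim H$. This contradicts (5). ∎

## Appendix D: Proof of Lemma VII.2, high levels

High peaks are sparse, so we extract many derivatives from a single one.

By symmetry, let $A=y_0>A_1$, and write $Q=Q(A)$. By (T2), $\frac32Q\le\log2+J\log(2A)$. Hence $A\le2\sqrt{\log N}$ and $\Lambda^2\le Q\le J\log\log N$. Normalize $|\Phi(x_0,A)|=1$, so that $\|\Phi\|_*=e^{-3Q/2}$. Put

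$$\mu=\lfloor Q/\Lambda\rfloor,\qquad \tau=\log^{-4}N,\qquad \lambda=Q\log N .$$

Note that $\mu\log^3N=o(Q\tau)$. From $|\Phi(x,y)|\le e^{\frac32(Q(y)-Q)}$ we obtain

$$|\Phi|\le e^{-Q\min(A-|y|,\,\tau)}\ \ (|y|\le A),\qquad |\Phi|\le e^{\lambda(y-A)/2}\ \ (A\le y\le A+\tau).\tag{6}$$

*a) A high antiderivative.* For $U$ holomorphic and bounded by $1$ on $|v|<100\tau$, put

$$G_U(x,y)=\int_0^\tau\Phi(x,y-v)\,U(v)\,v^{\mu-1/2}dv,\qquad B(y)=\sup_{x,U}|G_U(x,y)| .$$

On $[A-\tau,A]$, (6) shows that $G_1(x_0,y)$ differs by at most $e^{-Q\tau}$ from

$$R(y)=\int_{A-\tau}^y\Phi(x_0,z)(y-z)^{\mu-1/2}dz .$$

The Abel transform $\int_{A-\tau}^yR(z)(y-z)^{-1/2}dz$ is a polynomial of degree at most $J+\mu$. Its derivative of order $\mu+1$ is $\Phi(x_0,y)$ times a constant that is at least $1$. Repeated use of (T2) gives $\max_{[A-\tau,A]}B\ge N^{-C\mu}$.

Let $y_*$ maximize $B(y)e^{-\lambda(y-A)_+}$ on $[A-\tau,A+\tau]$, and put $B_*=B(y_*)$. The bounds (6) hold for $B$ too on this interval. Consequently

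$$B_*\ge N^{-C\mu},\qquad |y_*-A|\lesssim1/\Lambda,\qquad \lambda(y_*-A)_+\le C\mu\log N .$$

Also $B(y)\le B_*e^{o(\mu)}$ for $|y-y_*|\le\Lambda^{-2}$. With $\Delta=\Delta(y_*)$, we have $J\Delta\Lambda^2=o(\mu)$. By (T2), for all $x$ and $U$,

$$|G_U(x,y)|\le B_*e^{o(\mu)}\qquad\text{for complex }y\text{ with }|y-y_*|\le5\Delta .\tag{7}$$

*b) Restriction to a peak.* Choose $x_*$ and $U$ with $|G_U(x_*,y_*)|\ge0.9B_*$. Take a $y_*$-peak $c$ within $W/\Lambda$ of $x_*$. Put $y_c=s(c)$, $\kappa=\sqrt{|s''(c)|/2}$ and $r_0=\sqrt\tau/\kappa$.

By (T1), the branch $\eta(u)=\sqrt{D(u)}=\kappa u(1+o(1))$ is conformal on $|u|\le100r_0$. Let $u(\eta)$ be its inverse. The functions

$$U_k(v)=\tfrac12\big(u(\sqrt v)^k+u(-\sqrt v)^k\big)$$

are holomorphic and bounded by $1$ on $|v|<200\tau$. The average of $\Phi$ over the two sides of the peak at height $z$ is

$$\Phi_c(z)=\sum_{k\ge0}\frac{\partial_x^k\Phi(c,z)}{k!}\,U_k(y_c-z).$$

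With $T(v)=U(v)v^{\mu-1/2}$, define

$$G(y)=\int_0^\tau\Phi_c(y-v)\,T(v)\,dv=\sum_{k\ge0}\frac1{k!}\,\partial_x^kG_{U\cdot U_k(y_c-y+\cdot)}(c,y).$$

By (T1), each $x$-derivative gains a factor $1/W$. Hence $|G(y_*)|\ge0.8B_*$. By (7), $|G|\le B_*e^{o(\mu)}$ on the disc $|y-y_c|\le4\Delta$.

Expand $G(y_*)$ around $y_c$. The terms of order at least $\mu$ total at most $B_*e^{o(\mu)}4^{-\mu}$. Therefore $|G^{(i)}(y_c)|\ge B_*/4$ for some $i<\mu$.

Integrate by parts $i$ times. There are no boundary terms at $v=0$. Those at $v=\tau$ are at most $N^{C\mu}e^{-Q\tau/2}$, by (6), (T1), (T2) and Cauchy's estimates. The function $V(v)=v^{1/2}T^{(i)}(v)$ is holomorphic and bounded by $N^{C\mu}$ on $|v|\le50\tau$. Substitute $v=\eta^2$, and let the *cap* be $\{|u|\le\frac12:D(u)\le\tau\}\subset[-2r_0,2r_0]$. We obtain

$$\Big|\int_{\rm cap}\Phi(c+u,s(c+u))\,V(D(u))\,\eta'(u)\,du\Big|\ge N^{-C\mu}.\tag{8}$$

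*c) A bandlimited perturbation.* The function $V(D(u))\eta'(u)/\chi(u)$ is holomorphic and bounded by $N^{C\mu}$ on $|u|\le6r_0$. Let $P$ be its Taylor polynomial of degree $d=\lceil\mu\log^2N\rceil$, and put $h=P\chi$. Then $h$ has type at most $1$, and

$$|h(u)|\le(N(1+|u|))^{Cd}e^{-\vartheta(u)} .$$

We compare $Z$ in (3) with the integral in (8) on three ranges.

- On the cap, $|h-V(D)\eta'|\le N^{C\mu}3^{-d}$, and $|\Phi|\le N^{C\mu}$ by (6).
- Off the cap and for $|u|\le\Lambda^4Q$, (P2) and (P3) give $|s(c+u)|\le A-\tau/2$. This range contributes at most $N^{Cd}e^{-Q\tau/2}$.
- For $|u|>\Lambda^4Q$, (1) and (2) bound the integrand by $e^{-\vartheta(u)/2}$.

All three errors are negligible compared with (8). So $|Z|\ge N^{-C\mu}=e^{-o(Q)}$.

Finally, $Q(\max(y_*,A_1))=(1+o(1))Q$. By (2) and (3), $|Z|\le e^{1.2Q}\operatorname{sens}(\Phi)$. Hence $\operatorname{sens}(\Phi)\ge e^{-1.3Q}\ge\|\Phi\|_*$. ∎
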